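\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\operatorname{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ls}{\lambda^{\#}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Sharp Existence Threshold for $\ell_1$-Regularized\\ Direct Density Ratio Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler Importance Estimation Procedure (KLIEP) uses two samples to estimate a difference of natural parameters in an exponential family. Banzato, Drton, Saraf-Poor and Shi showed that its $\ell_1$-regularized version has a solution if the tuning parameter exceeds the sup-norm distance from a sample mean to a random polytope, and has none if it is smaller. We determine this distance, with its leading constant, when the number $k$ of parameters is polynomially larger than $N=\min\{n_x,n_ye^{-D}\}$. Here $n_x,n_y$ are the sample sizes and $D$ is the Kullback--Leibler divergence. Under conditions that allow dependent statistics and unbounded density ratios, one deterministic variational problem bounds the distance from both sides. The bounds match if the signal is bounded, or if the squared statistics have bounded averages over large sets of coordinates. For Gaussian graphical models on $m$ nodes with unit variances, sparse changes and $m^{1+c}\le N\le m^{2-c}$, the threshold is $\{2\log(k/N)(1/n_x+\rho/n_y)\}^{1/2}$, where $\rho$ is the least second moment of moment-matching weights. This gives a sharp condition for the customary tuning parameter to produce an estimator.
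\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_{n_x}\sim P$ and $Y_1,\dots,Y_{n_y}\sim Q$ are independent observations from two members of an exponential family with sufficient statistic $t=(t_1,\dots,t_k)^\top$. Often only the difference $\Delta^*$ of the natural parameters is of interest. In differential network analysis, for instance, $k$ is quadratic in the number of nodes, while $\Delta^*$ records a few changed edges. KLIEP \citep{sugiyama} estimates $\Delta^*$ without fitting either distribution. Its regularized versions were analyzed by \citet{fazayeli}, \citet{liu} and \citet{kim}.

\citet{banzato} observed that these estimators need not exist. Put
\[
\bar t^x=\frac1{n_x}\sum_{i=1}^{n_x}t(X_i),\qquad
C^y=\conv\{t(Y_1),\dots,t(Y_{n_y})\},\qquad
\ls=\min_{t\in C^y}\|\bar t^x-t\|_\infty .
\]
They prove that the unregularized estimator exists exactly when $\bar t^x\in\relint(C^y)$, and that $\ls$ is the critical tuning parameter for the $\ell_1$-penalty. These criteria decide existence for a given data set. They do not say which distributions, sample sizes and tuning parameters lead to existence, a question that \citet{banzato} examine by simulation.

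Earlier work gives partial answers. The sup-norm of the gradient of the loss at $\Delta^*$ is an upper bound for $\ls$. For bounded density ratios it has order at most $\{\log k/\min(n_x,n_y)\}^{1/2}$; see \citet{kim}, and \citet{athey} for a related balancing problem. \citet{hayakawa} locate the sample size at which a random convex hull captures a point, up to a factor of order $k$. Exact asymptotics are known in special models whose dimension is proportional to the sample size. \citet{candes} treat logistic regression with Gaussian covariates, \citet{bach} treats ridge-regularized KLIEP in the Gaussian location model, and \citet{zhou} treats a sup-norm distance to a convex hull for i.i.d.\ symmetric entries. We know of no earlier result that determines $\ls$ in the regime of many more parameters than observations, for which the $\ell_1$-penalty is intended.

In this paper we obtain a deterministic equivalent of $\ls$ in that regime. It holds for general exponential families under moment and nondegeneracy conditions. In the main examples it takes the form
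\begin{equation}\label{eq:intro}
\ls\sim\sqrt{2\log\frac kN\,\Big(\frac1{n_x}+\frac{\rho}{n_y}\Big)},\qquad
\rho=\min\big\{\E_Qw^2:\ w\ge0,\ \E_Qw=1,\ \E_Q[wt]=\E_Pt\big\},
\end{equation}
where $N=\min\{n_x,n_ye^{-D}\}$, $D=D_{\rm KL}(P\,\|\,Q)$, and $\sim$ means that the ratio tends to one in probability. A union bound for the gradient would have $\log k$ in place of $\log(k/N)$. It would also have $\E_Q(dP/dQ)^2$, which may be infinite, in place of $\rho$.

Several ingredients have precedents. The factor $\log(k/N)$ is familiar from \citet{spencer} and \citet{gluskin}, and a similar count of violated constraints appears for Gaussian perceptrons in \citet{montanari}. The scale $e^D$ and the truncation of the density ratio come from importance sampling \citep{chatterjee}. The weights that define $\rho$ are a population version of those of \citet{zubizarreta}. Our upper bound uses a support-function argument like those behind quotient properties of random polytopes \citep{guedon}. Our lower bound uses leave-one-out expansions \citep{elkaroui}. Its main new step is an explicit separating hyperplane, which lets us dispense with Gaussianity and with independence of the coordinates of $t$.

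Section~\ref{sec:prelim} introduces the assumptions and the variational problem, and Section~\ref{sec:exist} contains the threshold theorems. Section~\ref{sec:networks} applies them to Gaussian and Ising networks. Section~\ref{sec:dis} discusses neighboring regimes and what remains open.

\section{The KLIEP loss and population weights}\label{sec:prelim}

The family has densities proportional to $\exp\{\theta^\top t(x)\}$, and the KLIEP loss is
\[
\ell(\Delta)=-\Delta^\top\bar t^x+\log\Big(\frac1{n_y}\sum_{j=1}^{n_y}\exp\{\Delta^\top t(Y_j)\}\Big).
\]
By Theorem~2 of \citet{banzato}, the function $\ell+\lambda\|\cdot\|_1$ has a minimizer if $\lambda>\ls$ and is unbounded from below if $\lambda<\ls$. Attainment at $\lambda=\ls>0$ is left undecided there. A routine convexity argument settles it.

\begin{proposition}\label{prop:critical}
For $\lambda\ge0$, the function $\ell+\lambda\|\cdot\|_1$ has a minimizer if and only if $\|t^\circ-\bar t^x\|_\infty\le\lambda$ for some $t^\circ\in\relint(C^y)$.
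\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
At a minimizer, $\|\nabla\ell\|_\infty\le\lambda$. Moreover, $\nabla\ell+\bar t^x$ is a convex combination of the $t(Y_j)$ with positive coefficients, so it lies in $\relint(C^y)$.

Conversely, write the objective as $\ell^\circ+g$, where $\ell^\circ$ is the loss with $t^\circ$ in place of $\bar t^x$ and $g(\Delta)=\lambda\|\Delta\|_1+\Delta^\top(t^\circ-\bar t^x)\ge0$. Let $L$ be the span of $C^y-t^\circ$. The function $\ell^\circ$ is constant on cosets of $L^\perp$, and it is coercive on $L$ because $t^\circ\in\relint(C^y)$. Minimizing $g$ over a coset is a bounded linear program. Its value is attained and is a finite, nonnegative, convex function on $L$. The sum of this value and $\ell^\circ$ is continuous and coercive on $L$, and so has a minimizer.
\end{proof}

We turn to the size of $\ls$. Write $\mu=\E_Pt$, $U(x)=t(x)-\mu$ and $\xi=\bar t^x-\mu$, so that
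\begin{equation}\label{eq:ratio}
dP/dQ=\exp\{D+\Delta^{*\top}U\}.
\end{equation}
All objects may depend on $k$, and limits are taken as $k\to\infty$. The positive constants $c,C$ may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(k^{-C})$ for every $C$. As in random matrix theory, $A\prec B$ means that $|A|\le k^{\varepsilon}B$ w.o.p.\ for every $\varepsilon>0$. For deterministic quantities this says $|A|\le k^{o(1)}B$. Such bounds are uniform in all indices, so they survive polynomially many union bounds.

We assume that there are constants $c_0>0$ and $C_p$ for which the following hold.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item Under both $P$ and $Q$, $\|\theta^\top(t-\E t)\|_{L^p}\le C_p\|\theta\|_2$ for all $\theta\in\mathbb R^k$ and $1\le p<\infty$.
\item $\Cov_P(t)\succeq c_0I$, and $\|U(Y_1)\|_2^2\ge c_0k$ w.o.p.
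\item $\|\Delta^*\|_2=o(\log k)$ and $\|\Delta^*\|_1\le\sqrt N$.
\item $k^{c_0}\le N\le k^{1-c_0}$ and $n_x,n_y\le k^{1/c_0}$.
\end{enumerate}
The two sample sizes may have different orders, and $e^D$ may grow like a power of $k$.

\begin{definition}[Population threshold]
Let $\W$ be the set of measurable functions $w$ with $0\le w\le n_y$ and $\E_Qw=1$. For $w\in\W$ put
\[
b(w)=\E_Q[wU],\qquad
s_v(w)=\frac{\E_PU_v^2}{n_x}+\frac{\E_Q[w^2U_v^2]}{n_y},\qquad
\bar s(w)=\frac1{n_x}+\frac{\E_Qw^2}{n_y}.
\]
For $0<H<k$, let $\tau_H(w)$ be the positive root $\tau$ of $\sum_{v=1}^k\exp\{-\tau^2/(2s_v(w))\}=H$, and define
\[
\Lambda(H)=\inf_{w\in\W}\max\big\{\|b(w)\|_\infty,\ \tau_H(w)\big\}.
\]
\end{definition}

If the second sample is weighted by $w$, then $b(w)$ is the bias of its imbalance with the first sample. The number $\tau_H(w)$ is the level that the noise exceeds in roughly $H$ coordinates. The function $\Lambda$ is nonincreasing. Two lemmas collect the population facts that we need.

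\begin{lemma}\label{lem:ref}
There are constants $\kappa,M>0$ and a function $r$ with $1/2\le\E_Qr\le1$ and $0\le r\le R:=e^{D+M\|\Delta^*\|_2}\prec n_y/N$ such that, for large $k$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E_Q[r(\theta^\top U)_+]\ge\kappa\|\theta\|_2$ for all $\theta$, and every vector of Euclidean norm at most $\kappa$ equals $\E_Q[urU]$ for some function $0\le u\le1$;
\item some $w^\circ\in\W$ satisfies $w^\circ\le4R$ and $b(w^\circ)=0$;
\item $\|\theta^\top U\|_{L^p(Q)}\prec\|\theta\|_2$ for each $p$, and this norm is $O(\|\theta\|_2)$ if $R=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Let $\|\theta\|_2=1$. Under $P$, the variable $\theta^\top U$ is centered, has variance at least $c_0$, and has a bounded fourth moment. H\"older's inequality gives $\E_P(\theta^\top U)_+\ge2\kappa$ for a constant $\kappa>0$. Let $F=\{\Delta^{*\top}U>M\|\Delta^*\|_2\}$. Since $P(F)\le C_2^2/M^2$, a large constant $M$ ensures $P(F)\le1/2$ and $\E_P[|\theta^\top U|1_F]\le\kappa$. Set $r=1_{F^c}\,dP/dQ$. Then $r\le R$ by \eqref{eq:ratio}, and the inequality in (a) holds. Its left side is the support function of the compact convex set $\{\E_Q[urU]:0\le u\le1\}$, which proves the rest of (a).

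As $\|\E_Q[rU]\|_2=\|\E_P[U1_F]\|_2\le\kappa$, some $u$ satisfies $\E_Q[(1+u)rU]=0$. Normalizing $(1+u)r$ proves (b).

Finally, (a) and the Cauchy--Schwarz inequality give $\kappa^2\le C_2^2R\,Q(\theta^\top U>0)$. Take $\theta$ in the direction of $\mu-\E_Qt$. Markov's inequality yields $\|\mu-\E_Qt\|_2\le C_p(C_2^2R/\kappa^2)^{1/p}$ for every $p$. Together with (A1), this proves (c).
\end{proof}

It follows that $\theta^\top U\prec\|\theta\|_2$ and $\|U\|_\infty\prec1$ under both laws. If $0\le g\le k^C$ and $\E_Qg\le\bar g$, where $\bar g\ge k^{-C}$, then H\"older's inequality with a large exponent gives
\begin{equation}\label{eq:holder}
\E_Q[g\,|\theta^\top U|]\prec\bar g\,\|\theta\|_2,\qquad \E_Q[g\,\|U\|_\infty^2]\prec\bar g .
\end{equation}

\begin{lemma}\label{lem:scale}
For large $k$, uniformly in $w\in\W$ and $1\le H\le k^{1-c_0/2}$,
\[
\|b(w)\|_2\prec1,\qquad s_v(w)\prec\bar s(w),\qquad
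c\,\bar s(w)\log k\le\tau_H(w)^2\prec\bar s(w),
\]
and $N^{-1/2}\le\Lambda(H)\prec N^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
The first two bounds follow from \eqref{eq:holder}, and $H\ge1$ implies $\tau_H^2\le2\max_vs_v\log k$. By (A2), $\sum_vs_v\ge c_0k\bar s/2$. Hence at least $k^{1-c_0/4}$ coordinates have $s_v\ge c_0\bar s/4$. So $H\ge k^{1-c_0/4}\exp\{-2\tau_H^2/(c_0\bar s)\}$, which gives the lower bound on $\tau_H$.

Since $\bar s(w^\circ)\prec1/N$, we have $\Lambda(H)\prec N^{-1/2}$. Jensen's inequality and the nonnegativity of relative entropy give
\begin{equation}\label{eq:jensen}
\log\E_Qw^2\ge\E_Q[w\log w]\ge\E_Q[w\log(dP/dQ)]=D+\Delta^{*\top}b(w).
\end{equation}
If $\|b(w)\|_\infty\le N^{-1/2}$, then (A3) implies $\bar s(w)\ge1/(eN)$, and so $\tau_H(w)\ge N^{-1/2}$.
\end{proof}

\section{Existence of regularized KLIEP estimators}\label{sec:exist}

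\subsection{The threshold in general exponential families}

Our main result says that weights chosen after seeing the data can repair about $N$ of the $k$ constraints, and can otherwise do no better than a fixed weight function.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and fix $\varepsilon\in(0,1)$ and $\delta\in(0,c_0/2]$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With probability tending to one, $\ls\le(1+\varepsilon)\Lambda(Nk^{-\delta})$.
\item With probability tending to one, $\ls\ge(1-\varepsilon)\Lambda(Nk^{\delta})$.
\item Suppose that one of the following also holds:
\begin{enumerate}[label=(B\arabic*),itemsep=0pt]
\item $D+\|\Delta^*\|_2=O(1)$;
\item for some constants $c_1,K_1>0$, uniformly over sets $I$ of at least $Nk^{-c_1}$ coordinates, $\sum_{v\in I}U_v(Y_1)^2\le K_1|I|$ w.o.p.
\end{enumerate}
Then $\ls\sim\Lambda(N)$. Consequently, the probability that the $\ell_1$-regularized KLIEP estimator exists tends to one if $\liminf\lambda/\Lambda(N)>1$, and to zero if $\limsup\lambda/\Lambda(N)<1$.
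\end{enumerate}
\end{theorem}

Condition (B2) concerns each fixed set $I$ separately, and it is automatic for uniformly bounded statistics. Even without (B1) or (B2), Lemma~\ref{lem:scale} shows that $\ls=N^{-1/2}k^{o_P(1)}$. We illustrate the theorem before proving it.

\begin{ex}
Let $Q=\mathcal N(0,I_k)$, $P=\mathcal N(ae_1,I_k)$ and $t(x)=x$, so that $D=a^2/2$. Under (A4), Theorem~\ref{thm:closed} below gives \eqref{eq:intro} with $1/\rho=\min_{\theta\in\mathbb R}\E\{1+\theta(Z-a)\}_+^2$, where $Z$ is standard normal. Here $\log\rho=a^2/2+O(1+|a|)$, whereas $\log\E_Q(dP/dQ)^2=a^2$.
\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both bounds use the same truncated sum. Set $\eta=\delta^2/200$, and let $w\in\W$ satisfy $\bar s(w)\prec1/N$. Index all $n_x+n_y$ observations by $i$. Put
\[
(\omega_i,G_i)=\big(w(Y_j)/n_y,\ U(Y_j)\big)\quad\text{or}\quad(\omega_i,G_i)=\big(1/n_x,\ -U(X_l)\big),
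\]
according as observation $i$ is $Y_j$ or $X_l$. Reset $\omega_i$ to zero if $\omega_i>k^\eta/N$ or $\|G_i\|_\infty>k^\eta$. Define
\[
S=\sum_i\big(\omega_iG_i-\E[\omega_iG_i]\big).
\]
Then $\Var(S_v)\le s_v=s_v(w)\prec1/N$, and the summands of $S_v$ are bounded by $2k^{2\eta}/N$. A centered variable $W$ with $|W|\le1$ satisfies $\log\E e^W=\frac12\E W^2+O(\|W\|_\infty\E W^2)$. Therefore, uniformly for deterministic $\beta\prec\sqrt N$,
\begin{equation}\label{eq:mgf}
\log\E e^{\beta S_v}=\tfrac12\beta^2\Var(S_v)+o(1).
\end{equation}
Chernoff's bound with $\beta=\min\{y/s_v,\,10(\log k)/y\}$ gives
\begin{equation}\label{eq:tail}
\Pr(|S_v|>y)\le3e^{-y^2/(2s_v)}+3k^{-5},\qquad y\ge\varepsilon N^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Assertion (i).}
Let $H=Nk^{-\delta}$, and choose $w$ such that $\lambda:=\max\{\|b(w)\|_\infty,\tau_H(w)\}\le(1+\varepsilon)\Lambda(H)$. By Lemma~\ref{lem:scale}, $N^{-1/2}\le\lambda\prec N^{-1/2}$ and $\bar s(w)\prec1/N$. Write $b=b(w)$. We have
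\[
\E_Q[w1\{w>k^\eta n_y/N\}]\le k^{-\eta}N\bar s(w)\prec k^{-\eta},
\]
so \eqref{eq:holder} gives $\|\sum_i\E[\omega_iG_i]-b\|_2\prec k^{-\eta}$.

We count the coordinates with $|b_v+S_v|>(1+\varepsilon)\lambda$. Let $p_v=e^{-\lambda^2/(2s_v)}$ and $I=\{v:|b_v|>\varepsilon\lambda\}$. Then $\sum_vp_v\le H$, and $|I|\prec N$ because $\|b\|_2\prec1$. A counted coordinate has $|S_v|>\lambda$ if $v\notin I$, and $|S_v|>\varepsilon\lambda$ if $v\in I$. By \eqref{eq:tail} and H\"older's inequality, the expected count is at most
\[
3H+3\sum_{v\in I}p_v^{\varepsilon^2}+3k^{-4}\le3H+3|I|^{1-\varepsilon^2}H^{\varepsilon^2}+3k^{-4}\prec Nk^{-\delta\varepsilon^2}.
\]
Each excess over $(1+\varepsilon)\lambda$ is at most $\|S\|_\infty$, and $\|S\|_\infty\le k^{o_P(1)}N^{-1/2}$ by \eqref{eq:tail}. Put $a=\min\{\delta\varepsilon^2,\eta\}/3$. With probability tending to one, there is thus a vector $e$ with
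\begin{equation}\label{eq:residual}
\|e\|_2\le\kappa k^{-a},\qquad \Big\|\sum_i\omega_iG_i+e\Big\|_\infty\le(1+\varepsilon)\lambda .
\end{equation}

Next we produce $e$ by a small increase of the weights. Let
\[
\zeta=\sup_{\|\theta\|_1\le1}\Big|\frac1{n_y}\sum_jr(Y_j)\{\theta^\top U(Y_j)\}_+-\E_Q[r(\theta^\top U)_+]\Big|.
\]
Symmetrization, the contraction principle \citep[Theorem~4.12]{ledoux} and the maximal inequality for Rademacher sums give
\begin{equation}\label{eq:zeta}
\E\zeta\le4\Big\{\frac{2\log(2k)\,\E_Q[r^2\|U\|_\infty^2]}{n_y}\Big\}^{1/2}\prec\sqrt{R/n_y}\prec N^{-1/2}.
\end{equation}
In the same way, $\E\|\xi\|_\infty\prec N^{-1/2}$. By Lemma~\ref{lem:ref}(a), the set
\[
\mathcal Z=\Big\{\frac1{n_y}\sum_ju_jr(Y_j)U(Y_j):\ 0\le u_j\le1\Big\}
\]
has support function at least $\kappa\|\theta\|_2-\zeta\|\theta\|_1$. Hence $\mathcal Z+[-\zeta,\zeta]^k$ contains the Euclidean ball of radius $\kappa$, and in particular it contains $k^ae$.

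Take the corresponding $u_j$, and let $\alpha_j$ be the weight $\omega_i$ of $Y_j$ plus $k^{-a}u_jr(Y_j)/n_y$. W.o.p.\ no weight in the first sample is reset, and then \eqref{eq:residual} gives
\[
\Big\|\sum_j\alpha_jU(Y_j)-\xi\Big\|_\infty\le(1+\varepsilon)\lambda+k^{-a}\zeta .
\]
The weights $\omega_i$ of the second sample have a sum with mean $1+O(k^{-a})$ and variance $\prec1/N$. So $\bar\alpha=\sum_j\alpha_j=1+O_P(k^{-a})$, and
\[
\ls\le\Big\|\sum_j\frac{\alpha_j}{\bar\alpha}U(Y_j)-\xi\Big\|_\infty
\le\frac{(1+\varepsilon)\lambda+k^{-a}\zeta+|1-\bar\alpha|\,\|\xi\|_\infty}{\bar\alpha}
=(1+\varepsilon+o_P(1))\lambda .
\]
As $\varepsilon$ is arbitrary, (i) follows.

\medskip\noindent\textbf{Assertion (ii).}
We construct a hyperplane that separates $\bar t^x$ from $C^y$. The next lemma supplies its random part.

\begin{lemma}\label{lem:cert}
Let $w\in\W$ satisfy $\bar s(w)\prec1/N$. Let $\pi_v,\beta_v\ge0$ be deterministic, put $x_v=\beta_v^2s_v/2$, and suppose that
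\[
\sum_v\pi_v\le1,\qquad\beta_v\prec\sqrt N,\qquad x_v\le2\log k,\qquad\pi_ve^{x_v}\le k^{-\delta/2}/N .
\]
Then there is a random vector $\Gamma$ such that, w.o.p.\ and uniformly in $i$,
\[
\|\Gamma\|_1\le\sum_v\pi_v+o(1),\qquad
\Gamma^\top G_i=\omega_i\sum_v\pi_v\beta_vG_{iv}^2+o(N^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
The coordinates of $\Gamma$ are smoothly truncated likelihood ratios. Define
\[
L_v(y)=\frac{e^{\beta_vy}}{\E e^{\beta_vS_v}},\qquad A_v=k^{\delta/4}e^{x_v},\qquad
h_v=\frac{L_v}{1+L_v/A_v},\qquad\phi_v=\frac{L_v}{(1+L_v/A_v)^2}.
\]
Set $\Gamma_v=\pi_vh_v(S_v)$ and $T=\|\Gamma\|_1$. Differentiation shows that $h_v'=\beta_v\phi_v$, and that both choices $\psi_v=h_v$ and $\psi_v=\phi_v$ satisfy
\begin{equation}\label{eq:derivs}
0\le\psi_v\le h_v,\qquad|\psi_v'|\le\beta_vh_v,\qquad|\psi_v''|\le\beta_v^2h_v .
\end{equation}

\emph{Leaving out one observation.}
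Let $S^{(i)}=S-\omega_iG_i$ and $S^{[i]}=S^{(i)}+\omega_i'G_i'$, where primes denote an independent copy of the data. Both vectors are independent of observation $i$. We always have $\beta_v\omega_i|G_{iv}|\le\beta_vk^{2\eta}/N=o(1)$. So $h_v$ varies by at most a factor of two on the smallest interval containing $S_v$, $S_v^{(i)}$ and $S_v^{[i]}$. Also $\pi_vh_v\le\pi_vA_v\le k^{-\delta/4}/N$. For deterministic functions with $|\chi_v|\le h_v$, conditioning on $S^{(i)}$ therefore gives
\begin{equation}\label{eq:loo}
\sum_v\pi_v\chi_v(S_v^{(i)})G_{iv}\prec\Big\{\sum_v\pi_v^2h_v(S_v^{(i)})^2\Big\}^{1/2}\le k^{-\delta/8}\sqrt{2T/N}.
\end{equation}

\emph{Means.}
Let $u=\delta/16$. We have $L_v-\phi_v\le L_v\min\{1,2L_v/A_v\}\le2A_v^{-u}L_v^{1+u}$. By \eqref{eq:mgf}, $\E L_v(S_v)^{1+u}\le2e^{u(1+u)x_v}$. Since $\E L_v(S_v)=1$ and $k^{-u\delta/4}e^{u^2x_v}\le k^{-\delta^2/128}$, we get
\begin{equation}\label{eq:means}
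1-4k^{-\delta^2/128}\le\E\phi_v(S_v)\le\E h_v(S_v)\le1 .
\end{equation}

\emph{Concentration.}
Let $f(S)=\sum_v\pi_vd_v\psi_v(S_v)$ with deterministic $d_v\in[0,1]$. A Taylor expansion at $S^{(i)}$, with \eqref{eq:derivs} and \eqref{eq:loo}, gives
\[
f(S)-f(S^{(i)})\prec\omega_i\sqrt T+\omega_i^2NT\le2k^\eta\omega_i(1+T).
\]
The same bound, with $\omega_i'$, holds for $f(S^{[i]})-f(S^{(i)})$. The sum $\sum_i\omega_i$ has mean at most two and summands at most $k^\eta/N$, so it is at most three w.o.p.\ by Bernstein's inequality. Hence
\[
V:=\sum_i\{f(S)-f(S^{[i]})\}^2\prec k^{3\eta}(1+T)^2/N .
\]
The moment Efron--Stein inequality \citep[Theorem~2]{bblm}, combined with Jensen's inequality, states that $\|f-\E f\|_{L^p}\le4\sqrt p\,\|\sqrt V\|_{L^p}$ for $p\ge2$. Since $0\le f\le k$, the variable $V$ is bounded by a power of $k$, and the exceptional events contribute negligibly. Thus, for fixed $p$ and large $k$,
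\[
\|f-\E f\|_{L^p}\le N^{-1/3}\|1+T\|_{L^p}.
\]
Apply this first to $f=T$. As $\E T\le\sum_v\pi_v\le1$, it gives $\|T\|_{L^p}\le2$. Consequently,
\begin{equation}\label{eq:conc}
f(S)-\E f(S)\prec N^{-1/3}
\end{equation}
uniformly in $(d_v)$. The case $f=T$ proves the bound on $\|\Gamma\|_1$.

\emph{Inner products.}
By the mean value theorem, there are $\tilde S_v$ between $S_v^{(i)}$ and $S_v$ with
\[
\Gamma^\top G_i=\sum_v\pi_vh_v(S_v^{(i)})G_{iv}+\omega_i\sum_v\pi_v\beta_vG_{iv}^2\,\phi_v(\tilde S_v).
\]
The first sum is $\prec k^{-\delta/8}N^{-1/2}$ by \eqref{eq:loo}. In the second, \eqref{eq:derivs} gives $\phi_v(\tilde S_v)-\phi_v(S_v^{[i]})\prec k^{2\eta}N^{-1/2}h_v(S_v)$. Given $G_i$, the vector $S^{[i]}$ has the law of $S$. So we may apply \eqref{eq:means} and \eqref{eq:conc} with $d_v$ proportional to $\beta_vG_{iv}^2$, whose maximum over $v$ is $\prec\sqrt N$. Replacing every $\phi_v(\tilde S_v)$ by one thus causes an error
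\[
\prec\omega_i\sqrt N\big(k^{2\eta}N^{-1/2}+N^{-1/3}+k^{-\delta^2/128}\big)\prec k^{\eta-\delta^2/128}N^{-1/2}.
\]
Since $\eta<\delta^2/128$, a union bound over $i$ finishes the proof.
\end{proof}

We obtain the inputs of the lemma from the population problem. Let $H=Nk^\delta$, $\lambda=(1-\varepsilon/2)\Lambda(H)$ and $\gamma=k^{-1-\eta/2}\sqrt N$. Choose $w$ to minimize
\[
J(w)=\tau_H(w)+\frac\gamma2\sum_vs_v(w)\qquad\text{over }\{w\in\W:\|b(w)\|_\infty\le\lambda\}.
\]
The second term will keep the minimizer from taking large values. The feasible set is weakly compact in $L^2(Q)$ and contains $w^\circ$. Each $s_v$ is convex and continuous on it, hence weakly lower semicontinuous, and $J$ is a continuous increasing function of $(s_v)$. So a minimizer exists.

Write $\tau=\tau_H(w)$. Since $\|b(w)\|_\infty<\Lambda(H)$, we have $\tau\ge\Lambda(H)$. Also $\tau\le J(w^\circ)\prec N^{-1/2}$. Lemma~\ref{lem:scale} gives $\bar s(w)\prec1/N$ and $s_v\prec1/N$. Define
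\[
\beta_v=\frac\tau{s_v},\qquad x_v=\frac{\tau^2}{2s_v},\qquad\pi_v=\frac{x_ve^{-x_v}}{\sum_ux_ue^{-x_u}} .
\]
Implicit differentiation gives $\partial\tau/\partial s_v=\pi_v\beta_v/2$. As $1/x_v\prec1$ and $\sum_ve^{-x_v}=H$, we have $\pi_v\prec x_ve^{-x_v}/H$. Using $\beta_v=2x_v/\tau$, we find
\begin{equation}\label{eq:pibeta}
\sum_v\pi_v\beta_vs_v=\tau,\qquad\sum_{v:\,x_v>2\log k}\pi_v\beta_v\prec\frac{\sqrt N}k,\qquad\sum_v\pi_v\beta_v\prec\sqrt N .
\end{equation}

\emph{Optimality conditions.}
Put $q=n_y^{-1}\sum_v(\pi_v\beta_v+\gamma)U_v^2$. The derivative of $J$ at $w$ in the direction $\tilde w-w$ is $\E_Q[qw(\tilde w-w)]$. Hence $w$ minimizes the linear functional $\tilde w\mapsto\E_Q[qw\tilde w]$ over the convex feasible set. The $2k$ constraints on $b$ hold strictly at $w^\circ$. By the Lagrange multiplier theorem, there is $\theta\in\mathbb R^k$ such that $\theta^\top b(w)=\lambda\|\theta\|_1$ and $w$ minimizes $\tilde w\mapsto\E_Q[(qw+\theta^\top U)\tilde w]$ over $\W$. Moving mass from $\{w>0\}$ to $\{w<n_y\}$ cannot lower this functional. So there is a number $\nu$ such that, almost surely,
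\begin{equation}\label{eq:kkt}
qw+\theta^\top U\le\nu\ \text{ on }\{w>0\},\qquad qw+\theta^\top U\ge\nu\ \text{ on }\{w<n_y\}.
\end{equation}
Integrating the first inequality against $w$ gives
\begin{equation}\label{eq:nu}
\nu\ge\E_Q[qw^2]+\lambda\|\theta\|_1\ge0 .
\end{equation}

\emph{Size of the multipliers.}
By \eqref{eq:holder} and \eqref{eq:pibeta}, $\E_Q[qw]\prec\sqrt N/n_y$. On $\{w<n_y\}$ we have $(-\theta^\top U)_+\le qw$, and $Q(w=n_y)\le1/n_y$. Lemma~\ref{lem:ref}(a) and \eqref{eq:holder} yield
\[
\kappa\|\theta\|_2\le R\,\E_Q[qw]+R\,\E_Q\big[|\theta^\top U|1\{w=n_y\}\big]\prec N^{-1/2}+\|\theta\|_2/N .
\]
Thus $\|\theta\|_2\prec N^{-1/2}$. The second inequality in \eqref{eq:kkt} then gives
\[
(1-1/n_y)\,\nu\le\E_Q|qw+\theta^\top U|\prec N^{-1/2}.
\]
By (A2), $q(Y_j)\ge c_0k^{-\eta/2}\sqrt N/n_y$ w.o.p. The first inequality in \eqref{eq:kkt} now implies $w(Y_j)/n_y\prec k^{\eta/2}/N$. Therefore, w.o.p., no weight $\omega_i$ is reset and the second inequality in \eqref{eq:kkt} holds at every $Y_j$.

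\emph{Separation.}
Apply Lemma~\ref{lem:cert} twice. The first time, use $(\pi_v,\beta_v)$, set to zero where $x_v>2\log k$. The remaining coordinates satisfy $\pi_ve^{x_v}\prec k^{-\delta}/N$, as required. The second time, use the constant pair $(k^{-1-\eta/4},\,k^{-\eta/4}\sqrt N)$. Its product is $\gamma$, and the hypotheses hold because the associated $x_v$ are $o(1)$ and $1/k\le k^{-c_0}/N$. Let $\Gamma$ be the sum of the two vectors. By \eqref{eq:pibeta}, the omitted coordinates contribute $o(\lambda)$. So w.o.p.\ $\|\Gamma\|_1\le1+o(1)$ and
\[
\Gamma^\top G_i=\omega_i\sum_v(\pi_v\beta_v+\gamma)G_{iv}^2+o(\lambda)\quad\text{for all }i .
\]
For the second sample this reads $\Gamma^\top U(Y_j)=q(Y_j)w(Y_j)+o(\lambda)$. Averaging over the first sample gives
\[
-\Gamma^\top\xi\ge\frac1{n_x^2}\sum_{l}\sum_v\pi_v\beta_vU_v(X_l)^2-o(\lambda)
=\sum_v\pi_v\beta_v\frac{\E_PU_v^2}{n_x}-o_P(\lambda),
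\]
because the middle expression has standard deviation $\prec\sqrt N/n_x^{3/2}\le1/N$. Also $\theta^\top\xi=O_P(\|\theta\|_2/\sqrt{n_x})=o_P(\lambda)$. Since $t(Y_j)-\bar t^x=U(Y_j)-\xi$, relations \eqref{eq:pibeta}--\eqref{eq:nu} give, uniformly in $j$,
\begin{align*}
(\theta+\Gamma)^\top\{t(Y_j)-\bar t^x\}
&\ge\nu+\sum_v\pi_v\beta_v\frac{\E_PU_v^2}{n_x}-o_P(\lambda)\\
&\ge\lambda\|\theta\|_1+\tau-o_P(\lambda)\ \ge\ \lambda\{\|\theta\|_1+1-o_P(1)\}.
\end{align*}
The inequality extends to all points of $C^y$, and $\|\theta+\Gamma\|_1\le\|\theta\|_1+1+o_P(1)$. H\"older's inequality gives $\ls\ge(1-o_P(1))\lambda$, which proves (ii).

\medskip\noindent\textbf{Assertion (iii).}
By (i), (ii) and monotonicity, it suffices to find for each $\varepsilon$ a $\delta>0$ such that $\Lambda(Nk^{-\delta})\le(1+\varepsilon)^3\Lambda(Nk^\delta)$ for large $k$. Choose $w$ with
\[
\lambda:=\max\{\|b(w)\|_\infty,\tau_{Nk^\delta}(w)\}\le(1+\varepsilon)\Lambda(Nk^\delta).
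\]
Lemma~\ref{lem:scale} gives $\bar s(w)\le C\lambda^2/\log k$. Constants in this part do not depend on $\delta$. We will find $w'\in\W$ with $\|b(w')\|_\infty\le\lambda$ such that the numbers $y_v=(1+\varepsilon)^2\lambda^2/(2s_v(w'))$ satisfy
\begin{equation}\label{eq:steep}
\sum_ve^{-y_v}\le2Nk^\delta,\qquad y_v\ge c\log k\ \text{ for all but at most }Nk^{-c_1}\text{ coordinates}.
\end{equation}
Then, for $\delta<\min\{c_1,c\varepsilon\}$ and large $k$,
\[
\sum_ve^{-(1+\varepsilon)^2y_v}\le Nk^{-c_1}+2Nk^{\delta-2c\varepsilon}\le Nk^{-\delta}.
\]
This shows $\Lambda(Nk^{-\delta})\le(1+\varepsilon)^2\lambda$, as needed.

Under (B2), take $w'=w$. The set $I=\{v:\E_Q[w^2U_v^2]>2K_1\E_Qw^2\}$ has fewer than $Nk^{-c_1}$ elements, since otherwise integrating (B2) against $w^2$ gives a contradiction. Outside $I$ we have $s_v(w)\le C\bar s(w)$, and \eqref{eq:steep} follows.

Under (B1), $R$ is bounded. For a large constant $K$, let $w_1=(w-K)_+$. Since $Q(w>K)\le1/K$, H\"older's inequality and Lemma~\ref{lem:ref}(c) give
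\[
\E_Qw_1+\|\E_Q[w_1U]\|_2\le CK^{-1/4}\|w\|_{L^2(Q)}.
\]
By Lemma~\ref{lem:ref}(a) and (b), a nonnegative combination $w_2$ of a function $ur$ and $w^\circ$ satisfies
\[
\E_Q[w_2U]=\E_Q[w_1U],\qquad\E_Qw_2\ge\E_Qw_1,\qquad w_2\le CK^{-1/4}\|w\|_{L^2(Q)}.
\]
Let $w'$ be $\min(w,K)+w_2$ divided by its mean, which is at least one. As $\|w\|_{L^2(Q)}\le\sqrt{n_y}$, we have $w'\in\W$ for large $k$. Moreover, $\|b(w')\|_\infty\le\lambda$ and
\[
s_v(w')\le CK^2\bar s(w),\qquad\sqrt{s_v(w')}\le\sqrt{s_v(w)}+CK^{-1/4}\sqrt{\bar s(w)} .
\]
If $K$ is large in terms of $\varepsilon$, the second bound gives $s_v(w')\le(1+\varepsilon)^2\max\{s_v(w),\lambda^2/(2\log k)\}$. Hence $\sum_ve^{-y_v}\le Nk^\delta+1$. The first bound gives $y_v\ge c\log k$ for all $v$. So \eqref{eq:steep} holds with any $c_1>0$.
\end{proof}

\subsection{A closed form for the threshold}

The variational problem simplifies if reweighting cannot change the variances of many coordinates. Put $\sigma_v^2=\Var_P(t_v)$, and define $z>0$ and $\rho$ by
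\begin{equation}\label{eq:zrho}
\sum_{v=1}^k\exp\Big(-\frac{z^2}{2\sigma_v^2}\Big)=N,\qquad
\frac1\rho=\min_{\theta\in\mathbb R^k}\E_Q(1+\theta^\top U)_+^2 .
\end{equation}
By Lemma~\ref{lem:ref}(a), the minimum is attained and positive. The proof below shows that this $\rho$ agrees with the one in \eqref{eq:intro}.

\begin{theorem}\label{thm:closed}
Assume (A1)--(A4). Suppose that for some $c_1>0$, uniformly over sets $I$ with $|I|\ge Nk^{-c_1}$,
\begin{equation}\label{eq:thin}
\sum_{v\in I}\{U_v(Y_1)^2-\sigma_v^2\}\prec k^{-c_1}|I| .
\end{equation}
Then the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\ls\sim\inf_{w\in\W}\max\{\|b(w)\|_\infty,\ z\sqrt{\bar s(w)}\}$.
\item $\log\rho=D+O(1+\|\Delta^*\|_2)$.
\item If some minimizer in \eqref{eq:zrho} has at most $N^{1-c}$ nonzero entries, then $\ls\sim z\sqrt{1/n_x+\rho/n_y}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
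We have $c_0\le\sigma_v^2\le C_2^2$. So \eqref{eq:thin} implies (B2), and $z^2\asymp\log k$. Fix $\varepsilon\in(0,1)$ and $w\in\W$. Consider the two sets of coordinates on which $\E_Q[w^2U_v^2]/\E_Qw^2$ is above $(1+\varepsilon)\sigma_v^2$ or below $(1-\varepsilon)\sigma_v^2$. Integrating \eqref{eq:thin} against $w^2$ shows that each has fewer than $Nk^{-c_1}=o(N)$ elements. On all other coordinates, $|s_v(w)/(\sigma_v^2\bar s(w))-1|\le\varepsilon$. Multiplying $z^2$ by $1\pm\varepsilon$ changes the sum in \eqref{eq:zrho} by a factor of at least $k^{c\varepsilon}$. Hence $\tau_N(w)/(z\sqrt{\bar s(w)})\in[1-\varepsilon,1+\varepsilon]$ for large $k$, uniformly in $w$. Theorem~\ref{thm:main}(iii) now gives (i).

Let $\hat\theta$ be a minimizer in \eqref{eq:zrho}, and put $\hat w=\rho(1+\hat\theta^\top U)_+$. Stationarity gives $\E_Q[\hat wU]=0$, and hence $\E_Q\hat w=1$ and $\E_Q\hat w^2=\rho$. For any square-integrable $w\ge0$ with $\E_Qw=1$, the Cauchy--Schwarz inequality gives
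\begin{equation}\label{eq:cs}
1+\hat\theta^\top b(w)\le(\E_Qw^2/\rho)^{1/2}.
\end{equation}
This identifies $\rho$ with the minimum in \eqref{eq:intro}. Taking $w=w^\circ$ gives $\rho\le4R$, and \eqref{eq:jensen} applied to $\hat w$ gives $\rho\ge e^D$. This proves (ii).

By Lemma~\ref{lem:ref}(a), $\kappa\|\hat\theta\|_2\le R\,\E_Q(\hat\theta^\top U)_+\le R/\rho\prec1$. Under the hypothesis of (iii), it follows that $\|\hat\theta\|_1\prec N^{(1-c)/2}$. Near-minimizers in (i) have $\|b(w)\|_\infty\prec N^{-1/2}$, so \eqref{eq:cs} gives $\E_Qw^2\ge(1-o(1))\rho$. Conversely, $\hat w\prec n_y/N$. Truncating $\hat w$ at $n_y/2$ and normalizing therefore yields $w\in\W$ with $\E_Qw^2=(1+o(1))\rho$ and $\|b(w)\|_\infty=o(N^{-1/2})$. This proves (iii).
\end{proof}

\section{Differential network analysis}\label{sec:networks}

We verify the assumptions for the two standard pairwise interaction models on $m$ nodes. Coordinates of $t$ are now indexed by pairs of nodes.

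\subsection{Gaussian graphical models}

Let $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(0,\Sigma')$. The sufficient statistics are $t_{uu}=-x_u^2/2$ and $t_{uv}=-x_ux_v$ for $u<v$, so $k=m(m+1)/2$. The vector $\Delta^*$ lists the entries of $\Sigma^{-1}-\Sigma'^{-1}$ on and above the diagonal. Neither network is required to be sparse.

\begin{corollary}\label{cor:gauss}
Assume (A4). Suppose that the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[c,1/c]$, and that $\Delta^*$ has $d\le N^{1/2-c}$ nonzero entries.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\|\Delta^*\|_2=O(1)$, then $\ls\sim\Lambda(N)$.
\item If $N\ge m^{1+c}$, then $\ls\sim z\sqrt{1/n_x+\rho/n_y}$ and $\log\rho=D+O(1+\sqrt D)$. The number $\rho$ can be computed from the marginal laws of the at most $2d$ nodes involved in a change.
\item If $N\ge m^{1+c}$, $\max_u\Sigma_{uu}\to g$, and a fixed positive fraction of the nodes have $\Sigma_{uu}=g+o(1)$, then $z^2\sim2g^2\log(k/N)$.
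\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Under either law, $\theta^\top t$ is a Gaussian quadratic form with variance $\asymp\|\theta\|_2^2$. By hypercontractivity, all $L^p$ norms of Gaussian polynomials of fixed degree are equivalent. This gives (A1) and the first half of (A2). The second half holds because $\|t(Y_1)\|_2\ge\|Y_1\|_2^2/2\ge cm$ w.o.p., while $\|\mu\|_2=O(\sqrt m)$. The formula for the divergence between Gaussian laws gives $D\asymp\|\Delta^*\|_2^2$. As $D\le\log n_y$, we have $\|\Delta^*\|_2=O(\sqrt{\log k})$, and (A3) follows. Assertion (i) is now the case (B1) of Theorem~\ref{thm:main}.

For (ii), view a set $I$ of pairs as a graph with degrees $d_u\le m$, and put $F=\sum_{uv\in I}U_{uv}^2$. This is a polynomial of degree four with $\|\partial_uF\|_{L^2(Q)}\le Cd_u$, and $\sum_ud_u^2\le2m|I|$. The Gaussian Poincar\'e inequality and hypercontractivity give $F-\E_QF\prec\sqrt{m|I|}$. With $E=\Sigma'-\Sigma$, Isserlis' formula gives
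\[
|\E_QU_{uv}^2-\sigma_{uv}^2|\le C(|E_{uu}|+|E_{vv}|+|E_{uv}|).
\]
Summing over $I$ gives at most $C\sqrt{m|I|}\,\|E\|_F\prec\sqrt{m|I|}$. Since $N\ge m^{1+c}$, condition \eqref{eq:thin} holds for a small $c_1$.

Let $B$ be the set of nodes involved in a change. The density ratio depends only on $x_B$, so $P$ and $Q$ have the same conditional law given $x_B$. Hence $\E_Q[\theta^\top U\mid x_B]$ is a quadratic form in $x_B$ plus a constant, and it has mean zero under $P$. It therefore equals $\tilde\theta^\top U$ for some $\tilde\theta$ supported on pairs in $B$. By Jensen's inequality, the minimum in \eqref{eq:zrho} is attained at a vector with this support. Such a vector has at most $4d^2$ nonzero entries, so Theorem~\ref{thm:closed} proves (ii).

For (iii), note that $\sigma_{uv}^2=\Sigma_{uu}\Sigma_{vv}+\Sigma_{uv}^2$ for $u<v$, and $\sum_{u,v}\Sigma_{uv}^2=O(m)$. For fixed $\varepsilon>0$, all but $O(m)=o(N)$ pairs thus have $\sigma_{uv}^2\le g^2+\varepsilon$, while a positive fraction have $\sigma_{uv}^2\ge g^2-\varepsilon$. The claim follows from \eqref{eq:zrho}.
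\end{proof}

\begin{ex}[The customary tuning parameter]
Consider $\lambda=K\sqrt{\log m/n_x}$. The simulations of \citet{banzato} use $K=2.5$, following \citet{liu}. Let $N=m^{\alpha+o(1)}$ with $1<\alpha<2$, and assume the setting of Corollary~\ref{cor:gauss}(iii). The probability that the estimator exists tends to one if
\[
\limsup\frac{\rho\,n_x}{n_y}<\frac{K^2}{2g^2(2-\alpha)}-1,
\]
and it tends to zero if the lower limit exceeds the right side.

A square lattice is covered. Let $\Sigma^{-1}$ have diagonal entries $\theta_0$ and edge entries $\theta_1$, where $4|\theta_1|<\theta_0$. Counting closed walks in the Neumann series for $\Sigma$ verifies the condition in (iii) with $g=\theta_0^{-1}\sum_{l\ge0}\binom{2l}{l}^2(\theta_1/\theta_0)^{2l}$.
\end{ex}

When the right side above is positive, the critical $n_y$ is a constant multiple of $\rho n_x$. It is linear in $n_x$, and for $d$ changes of fixed size it is exponential in $d$. This agrees with the trends reported by \citet{banzato}: failures become more frequent with more or larger changes, and they are not cured by increasing $n_x$ at fixed $n_y$.

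\subsection{Ising models}

Let $x\in\{-1,1\}^m$ and $t_{uv}=x_ux_v$ for $u<v$, so that $k=\binom m2$ and there is no external field. Here no comparison between $N$ and $m$ is needed.

\begin{corollary}\label{cor:ising}
Assume (A3) and (A4). Suppose that both natural parameters satisfy Dobrushin's condition $\max_u\sum_{v\ne u}|\theta_{uv}|\le1-c$, and that the graph of $P$ has bounded degree. Then
\[
\ls\sim\inf_{w\in\W}\max\bigg\{\|\E_Q[wt]-\E_Pt\|_\infty,\ \sqrt{2\log\frac kN\,\Big(\frac1{n_x}+\frac{\E_Qw^2}{n_y}\Big)}\bigg\}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:ising}]
We use Theorem~2.2 of \citet{adamczak}. Under Dobrushin's condition and with no external field, it implies that a linear or quadratic form $f$ in the spins, with coefficient vector $\theta$, satisfies $\Pr(|f-\E f|\ge y)\le C\exp(-cy/\|\theta\|_2)$. The quadratic case gives (A1). The linear case bounds the operator norm of the spin covariance matrix, so $\|\mu\|_2^2=O(m)$. Hence $\|U\|_2\ge\sqrt k-O(\sqrt m)$.

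To bound $\Cov_P(t)$ from below, color the nodes with boundedly many colors so that nodes within distance two differ. Let $B$ be a union of at most two color classes. The graph induced on $B$ has components of size at most two. Given the spins outside $B$, these components are independent and their point probabilities are bounded below. Consider the conditional Hoeffding decomposition of $\theta^\top t$ over the components. The term for two distinct components is $\sum\theta_{uv}(x_u-\E x_u)(x_v-\E x_v)$, summed over the pairs joining them. The term for a component $\{u,v\}$ is $\theta_{uv}x_ux_v$ plus an affine function. Each term has variance at least a constant times the sum of the $\theta_{uv}^2$ shown. Thus $\Var_P(\theta^\top t)\ge c\sum_{u<v\in B}\theta_{uv}^2$. Averaging over the choices of $B$ completes (A2).

Finally, $\sigma_{uv}^2=1-\mu_{uv}^2$ and $U_{uv}^2-\sigma_{uv}^2=-2\mu_{uv}U_{uv}$. So the left side of \eqref{eq:thin} is $\prec\sqrt{|I|}$, and \eqref{eq:thin} holds with $c_1=c_0/3$. Since $\|\mu\|_2^2=o(k)$, we have $z^2\sim2\log(k/N)$. Apply Theorem~\ref{thm:closed}(i).
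\end{proof}

\section{Discussion}\label{sec:dis}

Assumption (A4) places $N$ between $k^{c_0}$ and $k^{1-c_0}$. The behavior changes on either side of this range. The following simple bounds are in the spirit of \citet{hayakawa} and \citet{chatterjee}, respectively.

\begin{proposition}\label{prop:outside}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Assume (A1)--(A3), $n_x,n_y\le k^C$ and $N\ge k^{1+c}$. Then the unregularized estimator exists with probability tending to one.
\item Assume only that $\E_Pt$ exists. For $y>0$, with probability at least $1-e^{-y}$,
\[
\|\Delta^*\|_1\,\ls\ge D-\log n_y-y+\Delta^{*\top}\xi .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:outside}]
Lemma~\ref{lem:ref} and \eqref{eq:zeta} do not use the bound $N\le k^{1-c_0}$. Uniformly over unit vectors $\theta$, they give
\[
\frac1{n_y}\sum_jr(Y_j)\big[\theta^\top\{t(Y_j)-\bar t^x\}\big]_+\ge\kappa-\zeta\sqrt k-\frac{\|\xi\|_2}{n_y}\sum_jr(Y_j)=\kappa-o_P(1).
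\]
So $\bar t^x$ is an interior point of $C^y$ with probability tending to one, which proves (i).

For (ii), Markov's inequality gives $\max_j(dP/dQ)(Y_j)\le n_ye^y$ with probability at least $1-e^{-y}$. On this event, \eqref{eq:ratio} shows that $\Delta^{*\top}(\bar t^x-t)$ is at least the stated right side for every $t\in C^y$.
\end{proof}

On the logarithmic scale, regularization thus becomes necessary at $N=k$. Once $D$ exceeds $\log n_y$ by a margin proportional to $\|\Delta^*\|_1$ that also tends to infinity, a tuning parameter tending to zero no longer suffices.

Our results are asymptotic, and we make no claim about their numerical accuracy at moderate sample sizes. We have not identified the leading constant when $N=k^{o(1)}$ or $N=k^{1+o(1)}$, or when both (B1) and (B2) fail. The criterion of \citet{banzato} holds for every norm, whereas Lemma~\ref{lem:cert} is tailored to the $\ell_1$-penalty. Analogues for group and nuclear norm penalties remain open.

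\end{document}
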